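# Lower bounds for maxisum obnoxious facility location on trees with two extra edges and on series-parallel networks

Claude

*Autonomous unpublished manuscript*

We consider placing $p$ points, not necessarily distinct, on a network so as to maximize the sum of their pairwise distances. For $p$ given in binary, Tamir solved this problem on trees in strongly polynomial time, using the floor operation. We extend his result to cacti. On trees with two extra edges we prove that the problem is NP-hard and, with no complexity assumption, that it has no strongly polynomial algorithm using comparisons, arithmetic and floor. Both lower bounds hold, with arbitrary edge lengths, in every class of connected graphs that contains a non-cactus and is closed under subdividing edges and attaching pendant edges. On two-terminal series-parallel networks the problem is NP-hard even with unit lengths and with $p$ at most the number of nodes.

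*Key words*: Obnoxious facility location, strongly polynomial algorithms, quadratic cost flows, cactus graphs, series-parallel graphs.

## 1. Introduction

Tamir's work on quadratic cost flows [16] grew out of a location model in which $p$ obnoxious facilities are to be spread over a network with the largest possible total pairwise distance. On a tree, the model is an integer flow problem with convex separable quadratic costs on an auxiliary series-parallel graph [15]. The algorithm of [16] therefore solves it in a number of operations that depends neither on $p$ nor on the edge lengths. Végh [17] has since solved the continuous quadratic cost flow problem in strongly polynomial time on all graphs. One might expect a comparable advance for the location model.

We show that the room for such an advance is small. The result for trees survives the addition of one edge to the tree and fails after the addition of two.

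A *network* $G$ is a connected undirected multigraph without loops, whose edges have positive rational lengths. Each edge is viewed as a line segment. We write $A(G)$ for the resulting set of points and $d$ for the shortest path distance. Given a positive integer $p$, the problem is to find a placement attaining

$$
F^*(G,p)=\max\Big\{F(x_1,\dots,x_p)=\sum_{i<j}d(x_i,x_j)\ :\ x_1,\dots,x_p\in A(G)\Big\}. \tag{1.1}
$$

Points may coincide, and a solution is reported as a list of locations with their multiplicities. In the *node version* the points must lie at nodes.

An algorithm may use rational constants, comparisons and the operations

$$
\{+,\ -,\ *,\ /,\ \lfloor\cdot\rfloor\}. \tag{1.2}
$$

It is *strongly polynomial* if its number of steps is polynomial in the size of the graph alone, and the numbers it generates have polynomial encoding length. On a fixed graph, such an algorithm is a finite computation tree.

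A *cactus* is a connected graph in which each edge lies on at most one cycle. We call a class of connected graphs *closed* if it is preserved by subdividing an edge and by attaching a pendant edge. The trees form a closed class. So do the cacti and, for each $c$, the graphs consisting of a spanning tree and $c$ extra edges.

NP-hardness on general networks was proved in [9, 15]. For the version that selects distinct points of a finite set, hardness results and approximation schemes are known for several families of geometric distances [4, 5]. Cacti already mark a boundary in metric geometry. The space $A(G)$ embeds isometrically in $\ell_1$ when $G$ is a cactus, as follows from [8], and Campbell, Hendrey, Lund and Tompkins [3] showed that otherwise it is not even of negative type. Their theorem says that $F$ then fails to be concave in the multiplicities, but it gives no computational lower bound.

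Unconditional lower bounds appear in [16] itself. Remark 2.1 there shows that integer quadratic flows need the floor operation, and Remark 4.1 indicates that this operation does not suffice for cubic costs. We follow the same plan of reducing from an arithmetic problem. We know of no earlier lower bound for (1.1) on networks with a bounded number of cycles or on series-parallel networks, other than the need for the floor operation.

Section 2 combines known tools into a strongly polynomial algorithm for cacti. Section 3 contains the main result. In every closed class containing a non-cactus, (1.1) with $p$ in binary is NP-hard, and there is a fixed graph on which no bounded number of operations solves it. Among trees with two extra edges, twelve nodes suffice for such a graph. Section 4 proves NP-hardness on two-terminal series-parallel networks with unit lengths and small $p$. All these results hold for the node version as well. Open questions are collected in Section 5.

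## 2. Solving the location model on cactus networks

We start with an observation that applies to any network. A *link* is either a bridge, or a pair of edges that lie on a cycle forming a block and are antipodal images of each other on that cycle. The length $\ell$ of a link is the length of any one of its edges.

For $0<s<\ell$, the *cut* $s$ removes the point at position $s$ on an edge of the link, together with its antipode if the link is a pair. It divides $A(G)$ into two sides. The induced partition of the nodes does not depend on $s$.

**Lemma 2.1.** *Given edge-disjoint links of a network, some optimal placement has no point in the interior of any of their edges.*

**Proof.** The distance between two points is the sum, over the blocks, of the distances between their nearest points in the block. On a bridge, distance is the measure of the set of separating points. On a cycle it is the measure of the set of separating antipodal pairs. Hence, for any one link,

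$$
F=F'+\int_0^{\ell}\nu(s)\,(p-\nu(s))\,ds. \tag{2.1}
$$

Here $\nu(s)$ is the number of points on a fixed side of the cut $s$, and $F'$ does not change when points move within the edges of the link.

Among the cuts that avoid all $p$ points, let $s^*$ maximize the integrand. Move each point lying on an edge of the link to the end of that edge on its own side of $s^*$. Now $\nu(s)=\nu(s^*)$ for all $s$, so $F$ has not decreased. Repeat for the other links. □

Let $G$ be a cactus. On each cycle, insert a node at the antipode of every node of the cycle, unless one is already there. The edges are now partitioned into links. Let $N$ be the new number of nodes.

Double the bridges, take an Euler tour, and number the nodes $1,\dots,N$ in order of first visit. The tour crosses each link $e$ exactly twice. Therefore the nodes on the side of $e$ not containing node 1 form an interval $\{i(e)+1,\dots,j(e)\}$. In the language of [2], the cuts form a circular system.

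Let $y_j$ be the number of points placed at nodes $1,\dots,j$, and let $\ell_e$ be the length of $e$. Since $\nu(p-\nu)=p^2/4-(\nu-p/2)^2$, Lemma 2.1 and its proof reduce (1.1) to the integer program

$$
\begin{aligned}
\text{minimize}\quad & g(y)=\sum_e \ell_e\big(y_{j(e)}-y_{i(e)}-p/2\big)^2\\
\text{subject to}\quad & 0=y_0\le y_1\le\dots\le y_N=p .
\end{aligned} \tag{2.2}
$$

For the node version, add $y_j=y_{j-1}$ for each inserted node $j$. Apart from the normalization $y_0=0$, all constraints can be written as $y_j-y_i\le b$ with integer $b$.

**Algorithm 1.**

*Step 1.* Form an uncapacitated circulation problem on the nodes $0,\dots,N$, with nonnegative flows $\phi$. A constraint $y_j-y_i\le b$ gives an arc $(i,j)$ with cost $b\phi$. A link $e$ gives the arcs $(i(e),j(e))$ and $(j(e),i(e))$, with respective costs $\phi^2/(4\ell_e)+p\phi/2$ and $\phi^2/(4\ell_e)-p\phi/2$. Find an optimal circulation.

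*Step 2.* Find optimal node potentials $y^*$ with $y^*_0=0$.

*Step 3.* Solve (2.2) over the integer vectors $z$ satisfying $|z_j-\lfloor y_j^*\rfloor|\le N$ for all $j$.

**Theorem 2.2.** *On cactus networks, (1.1) and its node version are solvable in strongly polynomial time.*

**Proof.** Assign multipliers $y$ to the conservation equations of Step 1, and minimize the Lagrangian arc by arc. A linear arc contributes $0$ if its constraint holds and $-\infty$ otherwise. The two arcs of $e$ together contribute $-\ell_e(y_{j(e)}-y_{i(e)}-p/2)^2$. Thus the dual problem is the real relaxation of (2.2). This relaxation has an optimum, and by quadratic programming duality so does the circulation problem.

Végh [17] finds a minimum cost flow in strongly polynomial time whenever each arc cost has the form $c\phi^2+c'\phi$ with $c\ge0$. This implements Step 1. The optimal potentials are those for which $y_j-y_i$ is at most the marginal cost of each arc $(i,j)$, with equality on the arcs carrying flow. Step 2 is therefore a shortest path computation.

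Step 3 is justified by a proximity bound of the type given in [7, 10]. We include the usual exchange argument (see [13]). Let $z$ be an integer optimum nearest to $y^*$ in the $\ell_1$ norm, and put $\Delta=z-y^*$. Suppose that some $\Delta_j>N$. Since $\Delta_0=0$, the sorted nonnegative entries of $\Delta$ have a gap greater than 1. Let $\chi$ be the indicator vector of the indices above this gap, and put $z'=z-\chi$ and $y'=y^*+\chi$.

For all $i,j$, the numbers $z'_j-z'_i$ and $y'_j-y'_i$ lie between $z_j-z_i$ and $y^*_j-y^*_i$, and the two pairs have the same sum. So $z'$ and $y'$ are feasible, and convexity gives $g(z')+g(y')\le g(z)+g(y^*)$. Hence $z'$ is an integer optimum nearer to $y^*$, a contradiction. The case $\Delta_j<-N$ is symmetric.

Step 3 itself reduces to a minimum cut, as in [1]. Write

$$z_j=\lfloor y_j^*\rfloor-N+\sum_{s=1}^{2N}\zeta_{js},$$

with binary variables $\zeta_{j1}\ge\dots\ge\zeta_{j,2N}$. A constraint $z_j-z_i\le b$ says that $z_j\ge r$ implies $z_i\ge r-b$ for each integer $r$. It therefore fixes some binary variables and imposes implications between others. Each $z_j^2$ is linear in the binary variables, because $\zeta_{js}\zeta_{jt}=\zeta_{j,\max(s,t)}$. All remaining products in $g$ have nonpositive coefficients. Such a function is minimized by one minimum cut computation [14], here on $O(N^2)$ nodes, with the constraints enforced by arcs of infinite capacity. □

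## 3. Encoding Diophantine approximation in networks that are not cacti

In this section we reduce a simultaneous approximation problem to (1.1). Both lower bounds will follow from this one reduction.

Let $\Theta$ consist of two nodes $u,v$ joined by three or more internally disjoint paths, each of length $L$. Every point $y$ of $\Theta$ satisfies $d(u,y)+d(y,v)=L$. Consequently no distance in $\Theta$ exceeds $L$.

We first show that pendant edges can restrict points to prescribed sites and reward each site separately. Let $X$ be a nonempty set of nodes of $\Theta$, called *sites*, with weights $w_x$. Put $\bar w=\max_x|w_x|$, and let $M$ be a positive integer. Define

$$
S(\nu)=\sum_{\{x,y\}\subseteq X}d(x,y)\nu_x\nu_y,
$$

$$
W^*=\max\Big\{S(\nu)+\sum_x w_x\nu_x\ :\ \nu\in\mathbb Z_{\ge0}^X,\ \sum_x\nu_x=2M\Big\}. \tag{3.1}
$$

Let $R=16(L+\bar w)M^2$, and let $p=2P$ for an integer $P\ge M$. Form $G_0$ from $\Theta$ by attaching the following pendant edges:

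- an *anchor* of length $R$ at $u$, and another at $v$;
- at each site $x$, a further edge of length $h_x=(2RM+w_x)/p$.

Note that $0<h_x\le 3RM/p$. The free end of a pendant edge is its *tip*.

**Lemma 3.1.** *Let $C_0=(L+2R)P^2+(2R-L)M^2$. Then $F^*(G_0,p)\le C_0+W^*$, and some placement on tips has value at least $C_0+W^*-12RM^3/p$.*

**Proof.** By Lemma 2.1 we may assume that no point is interior to a pendant edge. Project every tip to its base in $\Theta$. Then $F$ is the sum of the distances between the projections, plus a term $h\nu(p-\nu)$ for each pendant edge of length $h$ with $\nu$ points at its tip.

If the tip of an anchor holds more than $P$ points, moving the excess to its base increases $F$. So suppose that the anchor tips at $u$ and $v$ hold $P-s$ and $P-t$ points, where $s,t\ge0$. Let $y_1,\dots,y_{s+t}$ be the projections of the other points, and let $\nu_x$ of these points be at the tip belonging to the site $x$.

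Since $d(u,y_i)+d(v,y_i)=L$, the distances between all the projections sum to $LP^2+\Psi$, where

$$
\Psi=Lst-\sum_i\big(s\,d(u,y_i)+t\,d(v,y_i)\big)+\sum_{i<j}d(y_i,y_j).
$$

The anchors contribute $2RP^2-R(s^2+t^2)$. The other pendant edges contribute $\sum_x(2RM+w_x)\nu_x-\sum_xh_x\nu_x^2$. Adding these terms gives

$$
F=C_0-R\gamma+(\Psi+LM^2)+\sum_xw_x\nu_x-\sum_xh_x\nu_x^2, \tag{3.2}
$$

where

$$
\gamma=(s-M)^2+(t-M)^2+2M\Big(s+t-\sum_x\nu_x\Big)
$$

is a nonnegative integer.

Suppose that $\gamma=0$, that is, $s=t=M$ and $\sum_x\nu_x=2M$. Then $\Psi+LM^2=S(\nu)$ and $0\le\sum_xh_x\nu_x^2\le12RM^3/p$. Every vector feasible in (3.1) arises from such a placement. This proves the second assertion, and also the upper bound when $\gamma=0$.

Suppose that $\gamma\ge1$. From $s+t\le 2M+|s-M|+|t-M|$ we get

$$(s+t)^2\le8M^2+4\gamma\le12M^2\gamma.$$

Also $\Psi\le L(s+t)^2$ and $\sum_xw_x\nu_x\le\bar w(s+t)^2$. Hence (3.2) gives

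$$
F-C_0\le-4(L+\bar w)M^2\gamma+LM^2\le-2\bar wM\le W^*. \qquad\square
$$

Next we choose the sites. They lie on three stretches of $\Theta$, one of which is antipodal to both of the others. This configuration is also the starting point of the proof in [3] that negative type fails. We use it to produce squares of linear forms with prescribed coefficients.

Let $J\ge1$ and $T_1>\dots>T_{J+1}>T_{J+2}=0$. For $1\le j\le J+1$ put

$$
\delta_j=T_j-T_{j+1},\qquad
\beta_j=\begin{cases}T_j/\delta_j,& j\text{ odd},\\ T_{j+1}/\delta_j,& j\text{ even}.\end{cases}
$$

Set

$$
T_0=\sum_{j=1}^{J+1}\delta_j\beta_j^2,\qquad L=4MT_0. \tag{3.3}
$$

Then $T_0\ge T_1^2/\delta_1>T_1$. The sites are $u$, $v$ and the following nodes $x_0,\dots,x_{J+1}$:

- $x_0$ lies on the first path, at distance $T_0$ from $v$;
- for odd $j$, $x_j$ lies on the second path, at distance $T_j$ from $u$;
- for even $j\ge2$, $x_j$ lies on the third path, at distance $T_j$ from $v$.

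Call $u$ and the odd-numbered sites *left*, and the other sites *right*. A vector $\nu$ feasible in (3.1) is *balanced* if it puts $M$ points on each side. Associate with $\nu$ the integers

$$
a=\nu_{x_0},\qquad z_0=0,\qquad z_j=\nu_{x_j}-z_{j-1}\quad(1\le j\le J+1). \tag{3.4}
$$

**Lemma 3.2.** *Every $\nu$ feasible in (3.1) satisfies*

$$
S(\nu)\le LM^2-\sum_{j=1}^{J+1}\delta_j(z_j-\beta_ja)^2,
$$

*with equality if $\nu$ is balanced.*

**Proof.** Give $x_j$ the *depth* $T_j$, and give $u$ and $v$ depth 0. Consider two sites of depths $r$ and $r'$. If they are on opposite sides, their distance is $L-|r-r'|$. If they are on the same side, it is $|r-r'|$ when they share a path and $r+r'$ otherwise.

Let there be $U=M-D$ left points and $V=M+D$ right points. Let $N_i=N_i(r)$ count the points of depth greater than $r$ on the $i$th path. The distance formulas give $S(\nu)=LUV+\int_0^{T_0}\psi(r)\,dr$, where

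$$
\begin{aligned}
\psi={}&N_2(U-N_2)+N_1(V-N_1)+N_3(V-N_3)\\
&-N_2(V-N_1-N_3)-(N_1+N_3)(U-N_2)\\
={}&2D(N_1+N_3-N_2)-N_1^2-(N_2-N_3)^2+2N_1N_2 .
\end{aligned}
$$

Now $LUV=LM^2-LD^2$. The terms of $S(\nu)$ involving $D$ therefore total at most

$$-LD^2+4MT_0|D|=L(|D|-D^2)\le0,$$

because $D$ is an integer. They vanish when $D=0$.

It remains to integrate the last three terms of $\psi$. We have $N_1=a$ on $(0,T_0)$. Moreover, $N_2-N_3$ is $0$ on $(T_1,T_0)$ and is $\pm z_j$ on $(T_{j+1},T_j)$. Finally,

$$
\int_0^{T_0}N_2\,dr=\sum_{j\text{ odd}}T_j(z_j+z_{j-1})=\sum_{j=1}^{J+1}\delta_j\beta_jz_j .
$$

The three terms thus contribute $-T_0a^2-\sum_j\delta_jz_j^2+2a\sum_j\delta_j\beta_jz_j$. By (3.3), this equals $-\sum_j\delta_j(z_j-\beta_ja)^2$. □

Write $\|\xi\|$ for the distance from $\xi$ to the nearest integer. Let $Q$ be a positive integer, and let $\alpha_j,c_j\in[0,1]$, $1\le j\le J$, be rationals with each $Q\alpha_j$ an integer. Define

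$$
\Phi(a)=\sum_{j=1}^J\|\alpha_ja+c_j\|^2,\qquad \Phi^*=\min_{a\in\mathbb Z}\Phi(a). \tag{3.5}
$$

**Proposition 3.3.** *Fix a connected graph $H$ that is not a cactus. Given the data of (3.5) and a positive integer $1/\varepsilon$, one can compute a network $G$, an integer $p$ and a rational $C$ such that*

$$
|C-F^*(G,p)-\Phi^*|\le\varepsilon .
$$

*The same estimate holds for the node version. The graph of $G$ depends only on $H$ and $J$. It is obtained from $H$ by $J+2$ edge subdivisions and the attachment of $J+6$ pendant edges. The computation takes polynomial time and uses $O(J)$ comparisons and operations (1.2).*

**Proof.** Let $K=2J^2/\varepsilon$, which is an integer. Set $T_{J+1}=K$ and

$$
T_j=T_{j+1}\Big(1+\frac1{K+\alpha_j}\Big),\qquad j=J,\dots,1 .
$$

For $j\le J$, the coefficient $\beta_j$ is either $K+\alpha_j$ or $K+1+\alpha_j$. The last coefficient $\beta_{J+1}$ is 0 or 1. For $j\le J$ we also have

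$$
\frac K{K+1}\le\delta_j\le\Big(1+\frac1K\Big)^J\le1+\frac{2J}K .
$$

Each term of (3.5) is at most $1/4$. Hence

$$
\tilde\Phi=\min_{a\in\mathbb Z}\sum_{j=1}^J\delta_j\|\alpha_ja+c_j\|^2
\quad\text{satisfies}\quad
|\tilde\Phi-\Phi^*|\le\frac{J^2}{2K}=\frac\varepsilon4 . \tag{3.6}
$$

Let $M=(2J+3)(K+2)Q$ and $c_{J+1}=0$. The quantities in (3.4) are linear in $\nu$, so we may define the weights by the identity

$$
\sum_xw_x\nu_x=2\sum_{j=1}^{J+1}\delta_jc_j(z_j-\beta_ja).
$$

Put $C_1=LM^2+\sum_j\delta_jc_j^2$. By Lemma 3.2,

$$
S(\nu)+\sum_xw_x\nu_x\le C_1-\sum_{j=1}^{J+1}\delta_j(z_j-\beta_ja-c_j)^2\le C_1-\tilde\Phi . \tag{3.7}
$$

This bound is attained. By periodicity, the minimum in (3.6) occurs at some $a$ with $0\le a<Q$. Let $z_j$ be an integer nearest to $\beta_ja+c_j$, so that $0\le z_j\le(K+2)Q$. The multiplicities $\nu_{x_0}=a$ and $\nu_{x_j}=z_j+z_{j-1}$ are nonnegative, and their sum is at most $M$. Points at $u$ and $v$ complete them to a balanced vector, for which (3.7) holds with equality throughout. Thus $W^*=C_1-\tilde\Phi$.

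Choose $P=\lceil24RM^3/\varepsilon\rceil$. Then $P\ge M$, and the error term in Lemma 3.1 is at most $\varepsilon/4$.

We now build the network from $H$. Since two cycles of $H$ share an edge, $H$ contains two nodes $u,v$ joined by three internally disjoint paths. The set $\{u\}$ and the set of all other nodes of these paths each induce a connected subgraph. By repeatedly adding an adjacent unassigned node, extend them to a partition of the nodes of $H$ into two connected parts. At least three edges join the parts.

Give the joining edges length $L$, and give the edges inside the parts length $\eta=\varepsilon/(2p^2|E(H)|)$. Subdivide three joining edges at $x_0,\dots,x_{J+1}$, and attach the pendant edges of Lemma 3.1. This is $G$.

Shrinking each part to a point turns $G$ into $G_0$. This increases no distance, and it decreases each distance by at most $|E(H)|\eta$. It therefore changes the value of any placement by at most $\varepsilon/4$. The assertion follows with $C=C_0+C_1$. It also holds for the node version, since the placement supplied by Lemma 3.1 uses only tips. □

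Our first lower bound rests on the following theorem of Mansour, Schieber and Tiwari [12]: *no finite computation tree with the operations $\{+,-,*,/,\mathrm{mod},<\}$ decides, for all pairs of positive integers, whether their greatest common divisor is 1.*

**Theorem 3.4.** *Every closed class containing a non-cactus contains a fixed graph on which no bounded number of comparisons and operations (1.2) solves (1.1), or its node version, for all edge lengths and all $p$.*

**Proof.** Let $H$ be a non-cactus in the class, and take the graph of Proposition 3.3 for $J=1$. Given integers $1\le b\le Q$, put

$$\alpha_1=b/Q,\qquad c_1=1/Q,\qquad \varepsilon=1/(3Q^2).$$

If $\gcd(b,Q)=1$, then $ab+1\equiv0\pmod Q$ for some $a$, and $\Phi^*=0$. Otherwise $\Phi^*\ge1/Q^2$. Hence $b$ and $Q$ are coprime if and only if the optimal value exceeds $C-1/(2Q^2)$.

The instance is built in a bounded number of steps. An algorithm of bounded length outputs a bounded list of locations, whose objective value can also be computed in a bounded number of steps. Represent each rational by a numerator and a denominator, so that each floor is obtained from one mod operation and arithmetic. The result would be a finite computation tree deciding coprimality, contrary to [12]. □

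Lagarias [11] proved that simultaneous Diophantine approximation is NP-hard. We need the least squares form (3.5), for which we give a direct argument. For a simple graph $\Gamma$, let $\tau(\Gamma)$ be the least number of monochromatic edges in a two-coloring of its nodes. Computing $\tau$ is equivalent to the unweighted maximum cut problem and is NP-hard [6].

**Theorem 3.5.** *In every closed class containing a non-cactus, (1.1) and its node version are NP-hard when $p$ and the edge lengths are given in binary.*

**Proof.** Let $\Gamma$ have nodes $1,\dots,k$. Put $J=k^4+|E(\Gamma)|$, $B=8J$, $Q=B^k$ and $\xi_i=a/B^i$. The function

$$
\Phi(a)=k^3\sum_{i=1}^k\|2\xi_i\|^2+\sum_{ij\in E(\Gamma),\ i<j}\big\|\xi_i-\xi_j+\tfrac12\big\|^2
$$

has the form (3.5), with each term of the first sum listed $k^3$ times.

For any integer $a$, write $\xi_i\equiv\sigma_i/2+\lambda_i\pmod 1$, where $\sigma_i\in\{0,1\}$ and $|\lambda_i|\le1/4$. Then $\|2\xi_i\|=2|\lambda_i|$. An edge with $\sigma_i=\sigma_j$ contributes

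$$\big(\tfrac12-|\lambda_i-\lambda_j|\big)^2\ge\tfrac14-|\lambda_i|-|\lambda_j|.$$

Therefore

$$
\Phi(a)\ge\frac{\tau(\Gamma)}4+\sum_i\big(4k^3\lambda_i^2-k|\lambda_i|\big)\ge\frac{\tau(\Gamma)}4-\frac1{16}.
$$

Conversely, let $\sigma$ be an optimal coloring and take $a=\sum_i\sigma_iB^i/2$. Then $\xi_i\equiv\sigma_i/2+\lambda_i\pmod1$ with $0\le\lambda_i\le1/B$. A monochromatic edge contributes at most $1/4$, and each of the other listed terms contributes at most $4/B^2$. Hence $\Phi(a)\le\tau(\Gamma)/4+1/16$.

Apply Proposition 3.3 with $\varepsilon=1/32$. Then $\tau(\Gamma)$ is the integer nearest to $4(C-F^*(G,p))$, and likewise for the node version. □

Combining these theorems with Theorem 2.2, we obtain a classification.

**Corollary 3.6.** *Consider (1.1), or its node version, on a closed class of graphs, with arbitrary positive rational lengths and with $p$ in binary. There is a strongly polynomial algorithm using the operations (1.2) if and only if every graph in the class is a cactus. If some graph in the class is not a cactus, the problem is also NP-hard.* □

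**Example 3.7.** Let $H$ consist of three parallel edges. All the networks of Proposition 3.3 are then trees with two extra edges. The graph in Theorem 3.4 is $K_{2,3}$, with one pendant edge at each node of degree two and two pendant edges at each node of degree three. It has twelve nodes and thirteen edges, and no bounded number of operations solves (1.1) on it. Deleting any edge of the $K_{2,3}$ leaves a cactus, on which Algorithm 1 stops after a bounded number of operations.

## 4. Encoding maximum cuts in series-parallel networks

The instances of Theorem 3.5 have exponentially large $p$. If the number of cycles may grow, large numbers can be avoided, even on the undirected graphs underlying the two-terminal series-parallel networks of [16].

Let $\Gamma$ be a simple graph with nodes $1,\dots,k$ and edges $e_1,\dots,e_\mu$, where $\mu\ge1$. Put $l_i=2(\mu+2)i$. We form $p=k+2\mu\ge4$ intervals:

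- node $i$ gives $[l_i,\ l_i+2]$;
- the edge $e_s=ij$, with $i<j$, gives $[l_i+2,\ l_i+2+2s]$ and $[l_i+2+2s,\ l_j]$.

All endpoints are even integers in $[0,Z]$, where $Z=l_k+2$. Two intervals *abut* if the right end of one is the left end of the other. The graph $\Gamma'$ of abutting pairs is obtained from $\Gamma$ by replacing each edge by a path of three edges. If the ends of such a path have different colors, it can be colored with no monochromatic edge. Otherwise the minimum is one. Hence $\tau(\Gamma')=\tau(\Gamma)$.

Number the intervals $1,\dots,p$, and let interval $i$ have center $\pi_i$ and radius $\rho_i$. For $i\ne j$ put

$$
\omega_{ij}=\rho_i+\rho_j-|\pi_i-\pi_j|,\qquad w_i=\sum_{j\ne i}\operatorname{sgn}\omega_{ij}.
$$

If $\pi_i\le\pi_j$, then $\omega_{ij}$ is the right end of interval $i$ minus the left end of interval $j$. So $\omega_{ij}$ is even, and it vanishes exactly on the edges of $\Gamma'$.

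Let $h=4pZ$, $Y=3h$ and $\Lambda=p^2Y$. The network $G_1$ has three ingredients.

- The *spine* is the segment from $\min_i 2\pi_i$ to $\max_i2\pi_i$, with a node at each position $2\pi_i$.
- For each $i$, a *spoke* of length $2\Lambda$ joins a common *hub* to the spine node $2\pi_i$. The point at distance $\Lambda+t$ from the hub along a spoke is said to have *coordinate* $t$.
- For $\sigma=\pm1$, the *site* $(i,\sigma)$ is the point of spoke $i$ with coordinate $\rho_i+\sigma\in[0,Z]$. It carries a pendant edge of length $h+\sigma w_i/(p-1)$, which lies between $h-1$ and $h+1$.

Points with coordinates $t,t'$ on spokes $i\ne j$ are joined through the hub and along the spine by routes of lengths

$$
2\Lambda+t+t'\qquad\text{and}\qquad 2\Lambda-t-t'+2|\pi_i-\pi_j|. \tag{4.1}
$$

Averaging the two shows that the distance is at most $2\Lambda+Z$. Between two sites, any other simple path contains a whole spoke and has length at least $4\Lambda-2Z$, so it is longer. Thus

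$$
d\big((i,\sigma_i),(j,\sigma_j)\big)=2\Lambda+|\pi_i-\pi_j|-|\omega_{ij}+\sigma_i+\sigma_j|\ \ge\ 2\Lambda-2Z. \tag{4.2}
$$

Call a placement *canonical* if it selects one of the two tips on each spoke.

**Lemma 4.1.** *Every optimal placement of $p$ points on $G_1$ is canonical.*

**Proof.** Assign a spoke and a coordinate to every point of the placement. A point on a pendant edge inherits them from its site. The hub has coordinate $-\Lambda$, a point of the spine has coordinate $\Lambda$, and in these two cases the spoke may be chosen arbitrarily.

Each point is within $h+1$ of the spoke point assigned to it, and $Y\ge2(h+1)+2Z$. Using the two routes in (4.1), any two points with coordinates $t,t'$ are therefore at distance at most $2\Lambda+Y-|t+t'|$. If they are assigned the same spoke, their distance is also at most $Y+|t-t'|$.

By (4.2), all distances in a canonical placement are at least $2\Lambda$. So in an optimal placement the nonnegative numbers $2\Lambda+Y-d(x_i,x_j)$ sum to at most $\binom p2Y\le\Lambda/2$. It follows that every pair is at distance at least $3\Lambda/2+Y$ and satisfies $|t+t'|\le\Lambda/2$. Using a third point, with coordinate $t''$, we get

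$$|t-t'|\le|t+t''|+|t'+t''|\le\Lambda.$$

Two points assigned the same spoke would thus be at distance at most $\Lambda+Y$, which is impossible. This holds for every permitted assignment, so no point is at the hub or on the spine. Hence each spoke, together with its pendant edges, holds exactly one point.

Now $F$ is the sum of the distances between the projections on the spokes, plus $p-1$ times the total distance of the points from their projections. If some point lies on its spoke, then

$$F\le\tbinom p2(2\Lambda+Z)+(p-1)^2(h+1).$$

A canonical placement has

$$F\ge\tbinom p2(2\Lambda-2Z)+p(p-1)(h-1).$$

The second bound exceeds the first by $(p-1)(h-2p+1-3pZ/2)>0$. So all points lie on pendant edges, and by optimality they lie at the tips. □

**Theorem 4.2.** *Problem (1.1) is NP-hard, with unit edge lengths and with $p$ at most the number of nodes, on each of the following classes:*

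(a) *graphs that become a tree when one node is deleted;*

(b) *two-terminal series-parallel graphs.*

*This remains true if the points must lie at nodes, or at distinct nodes.*

**Proof.** By (4.2), the canonical placement with signs $\sigma_1,\dots,\sigma_p$ has value

$$
\sum_{i<j}\big(2\Lambda+|\pi_i-\pi_j|-|\omega_{ij}+\sigma_i+\sigma_j|\big)+p(p-1)h+\sum_iw_i\sigma_i .
$$

If $\omega_{ij}\ne0$, then $|\omega_{ij}|\ge2$, and so

$$|\omega_{ij}+\sigma_i+\sigma_j|=|\omega_{ij}|+(\sigma_i+\sigma_j)\operatorname{sgn}\omega_{ij}.$$

The resulting linear terms cancel $\sum_iw_i\sigma_i$. If $\omega_{ij}=0$, the absolute value is 2 when $\sigma_i=\sigma_j$ and 0 otherwise. By Lemma 4.1,

$$
F^*(G_1,p)=C_2-2\tau(\Gamma),\qquad
C_2=p(p-1)h+\sum_{i<j}\big(2\Lambda+|\pi_i-\pi_j|-|\omega_{ij}|\big).
$$

The optimum is attained at distinct nodes. After multiplication by $p-1$, all lengths are polynomially bounded integers, and we subdivide the edges into unit edges. Deleting the hub leaves a tree. This proves (a).

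For (b), replace each pendant edge of $G_1$ by two parallel copies. The two copies form a link, so by Lemma 2.1 the optimal value is unchanged. Next split each site into two nodes joined by an edge of length $p^{-3}$. Each of the two nodes keeps one spoke edge and one of the parallel copies.

Every spoke is now a series composition of edges and triangles. Starting at one end of the spine, the whole graph is built by adding spokes in parallel and spine edges in series. It is therefore two-terminal series-parallel, its terminals being the hub and the other end of the spine.

The $2p$ new edges decrease no distance, and they increase each distance by at most $2p^{-2}$. Thus, in all three versions, the optimal value lies in

$$[\,C_2-2\tau(\Gamma),\ C_2-2\tau(\Gamma)+1\,],$$

and so determines $\tau(\Gamma)$. Finally, multiply the lengths by $p^3(p-1)$ and subdivide into unit edges. □

## 5. Summary and concluding remarks

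Among closed classes of graphs, the strongly polynomial solvability of the location model in [16] extends exactly to the classes of cacti. Better flow algorithms cannot move this boundary. By [17] and the rounding procedure in Section 2 of [16], integer flow problems with convex separable quadratic costs are solvable in strongly polynomial time on every graph. Theorem 3.4 therefore rules out any strongly polynomial reduction of (1.1) to such a flow problem, already on the twelve-node graph of Example 3.7.

The difficulty in Section 3 comes from rounding. On balanced vectors the objective in (3.7) is concave, and $a=0$, $z_j=c_j$ is a real maximizer. For the data of Theorem 3.4 with $\gcd(b,Q)=1$, however, every integer maximizer satisfies $ab\equiv-1\pmod Q$. Passing from the real solution to an integer one thus requires a modular inverse.

Two questions remain open. First, Theorem 3.5 does not exclude an algorithm whose running time is polynomial in $p$ and the input length, while Theorem 4.2 uses an unbounded number of cycles. Does such an algorithm exist for trees with any fixed number of extra edges? Second, our instances in Section 3 use very unequal edge lengths. Is (1.1), with $p$ in binary, still NP-hard on trees with two extra edges when all edges have unit length?
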